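# Minimax estimation of wavelet coefficients of power densities from size-biased data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a wavelet coefficient of the power $f^a$ of a density can be estimated from $n$ size-biased observations when $f$ may be small. The weighting function is of order $y^\beta$ with $0\le\beta\le1$, the function $f^a$ lies in a sufficiently large ball of $W_p^m([0,1])$, and the wavelet has one sign and stays away from zero near the origin. For $1/2\le a<1$, $2\le p<\infty$ and no lower bound on $f$, the minimax squared error is of order $(n\log n)^{-2am/(m+a)}+1/n$, with $(\log n)/n$ in place of $1/n$ if $\beta=1$. For the square root under the constraint $f\ge n^{-t}$, we find the exponent of the minimax risk for $p=2$ and $p=\infty$ and every positive $t\ne 2m/(2m+1)$. It is piecewise linear in $t$, and for $p=\infty$ the weighting function determines the number of pieces. If $p=\infty$ and $\beta=0$, there are infinitely many pieces, on each of which we obtain the risk up to constants, and they are followed by a jump.

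## 1. Introduction

In many sampling schemes the chance of recording an observation depends on its size. Instead of a sample from the probability density function (p.d.f.) $f$ of interest, one obtains independent variables $Y_1,\dots,Y_n$ with p.d.f.
$$g(y)=\frac{w(y)f(y)}{\mu},\qquad \mu=\int_0^1 wf, \tag{1}$$
where the weighting function $w$ is known and $\mu$ is not. The model goes back to Cox [4], and Efromovich [5] developed its sharp minimax theory.

Pinheiro and Vidakovic [14] proposed expanding $\sqrt f$ in wavelets. Montoril, Pinheiro and Vidakovic [12] extended this idea to model (1), to powers $a\ge1/2$ and to warped bases. Their rates rest on one estimate, their Lemma 1. For $a\neq1$, it bounds the mean squared error of an estimated coefficient by a multiple of $D_n+1/n$, where $D_n$ bounds the squared uniform error of a pilot estimator of $g$. The lemma requires $f$ and $w$ to be bounded away from zero. Yet two of their three simulation examples have vanishing densities, and one has $w(y)=y$. We ask what the best possible form of the lemma is when these two conditions are relaxed.

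A coefficient of $f^a$ is a nonlinear integral functional of $f$. For smooth densities with a fixed positive lower bound, such functionals are well understood [3, 9, 10]. Small densities are allowed in [1, 6] and in the closest earlier work, by Han, Jiao, Weissman and Wu [7]. They find the minimax rate for Shannon entropy when $f$ itself has smoothness at most two. Higher smoothness is difficult because a smooth nonnegative function need not be flat where it is small. Ray and Schmidt-Hieber [15] show how small densities affect Nussbaum's approximation [13] of density estimation by observing $\sqrt f$ in white noise. In that Gaussian model, every coefficient of $\sqrt f$ is estimable with squared error $O(1/n)$.

Our first contribution is the exact order of the minimax risk over Sobolev balls for $f^a$, with $1/2\le a<1$ and no lower bound on $f$. It covers every integer smoothness and weights up to length bias, and needs no flatness condition. For the square root, the rate $1/n$ is unattainable at every order of smoothness.

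Our second contribution describes, for the square root, the passage from a fixed lower bound to none. Over Hölder balls it proceeds through a sequence of phases, the $k$-th of which is governed by the $k$-th order term of the functional. The order to which $w$ vanishes decides where the sequence stops.

Moment matching and polynomial approximation are taken from [7, 8, 11, 18]. The scales $n^{-k/((2m+1)k-1)}$ occur in [11] for even $L_k$ norms, and expansions truncated across several resolutions occur in [9, 16]. The new tools are a smooth local inversion of the map $f^a\mapsto f$ and a multiresolution recursion that treats terms of every order without logarithmic loss.

Section 2 describes the estimators, states the results and discusses special cases. Section 3 contains final remarks. The proofs are in the Appendix.

## 2. Estimation of the coefficients

### 2.1. Wavelet coefficients as functionals

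Let $H$ be a distribution function on $[0,1]$ whose density is bounded away from zero and infinity. In a periodized wavelet basis warped by $H$, each coefficient of $f^a$ has the form
$$c(f)=\int_0^1\varphi f^a,\qquad \varphi=(\phi_{jk}\circ H)H'\quad\text{or}\quad\varphi=(\psi_{jk}\circ H)H'.$$
We fix $\varphi$ and let $n$ grow. Other choices of $\varphi$ are allowed. For instance, $a=1/2$ and $\varphi=\sqrt{f_0}$ give the Hellinger affinity with a known density $f_0$.

### 2.2. The estimators

We divide the unit interval into short cells, and each cell into $3m$ parts. If $f^a$ were a polynomial of degree less than $m$ on a cell, the $3m$ expected counts would determine it. The inverse map extends to a smooth homogeneous function, even near polynomials that have zeros.

We apply this function to the observed counts and correct the result in one of three ways. The first uses polynomial approximation when the counts are small. The second uses one Newton step for the square root. The third solves $f=(\sqrt f)^2$ recursively over successively finer resolutions. They are constructed in the proofs of Lemmas 1–3.

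### 2.3. Theoretical results

We write $A\lesssim B$ if $A\le CB$ for large $n$, with $C$ depending only on fixed parameters. We write $A\asymp B$ if also $B\lesssim A$.

**Definition.** For $\kappa\ge0$, let
$$\mathcal F(\kappa)=\{f\text{ a p.d.f. on }[0,1]:\ f\ge\kappa,\ f^a\in W_p^m,\ \|(f^a)^{(m)}\|_p\le U\},$$
$$R_n(\kappa)=\inf_{\hat c}\sup_{f\in\mathcal F(\kappa)}E\,[\hat c-c(f)]^2,$$
where $\hat c$ ranges over all estimators based on $Y_1,\dots,Y_n$.

**Assumptions**

- **(a1)** $1/2\le a<1$, $m\ge1$ is an integer, $2\le p\le\infty$, and $U\ge U_0$ for a constant $U_0=U_0(a,m)$.
- **(a2)** $w(y)/y^\beta$ is bounded away from zero and infinity on $(0,1]$, for some $0\le\beta\le1$.
- **(a3)** $\varphi$ is bounded and measurable, and $\varphi$ or $-\varphi$ exceeds a positive constant on some interval $[0,x_\varphi]$ with $0<x_\varphi\le1/2$.

**Remark 1.** Assumption (a3) holds for the coarsest coefficient, since $\phi_{00}=1$. It also holds whenever the wavelet is continuous and nonzero at the origin. The upper bounds use only the boundedness of $\varphi$.

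Put $r_n=1/n$ if $\beta<1$, and $r_n=(\log n)/n$ if $\beta=1$.

**Theorem 1.** *Suppose (a1)–(a3) hold and $p<\infty$. Then*
$$R_n(0)\asymp(n\log n)^{-\frac{2am}{m+a}}+r_n .$$

In this setting, the rate $r_n$ is therefore attainable without a lower bound on $f$ exactly when $1/a+1/m\le2$. This never happens for $a=1/2$. With direct data, the whole function $\sqrt f$ can be estimated with integrated squared error of order $n^{-2m/(2m+1)}$ [2]. A single coefficient is easier only by a logarithmic factor.

We now take $a=1/2$ and $\kappa=n^{-t}$. Define
$$M=2m+1,\qquad t_*=\frac{2m}{M},\qquad \delta=1-\frac t{t_*},\qquad b=\beta+\frac1{pm}.$$
For $t<t_*$, define also
$$\gamma_k(t)=\frac{2mk^2}{Mk-1}-(k-1)t,\qquad \Gamma(t)=\min_{k\ge1}\gamma_k(t).$$
Note that $\gamma_1=1$. We read $2\delta/b$ as $+\infty$ when $b=0$.

**Theorem 2.** *Suppose (a1)–(a3) hold with $a=1/2$, and that $p=\infty$ or $b\ge1/(2m)$. For each fixed $t>0$ with $t\ne t_*$,*
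$$R_n(n^{-t})=n^{-\gamma(t)+o(1)},\qquad
\gamma(t)=\begin{cases}\min\{\Gamma(t),\ t+2\delta/b\},&t<t_*,\\ t_*,&t>t_*.\end{cases}$$
*If in addition $b<1/(2m)$, $t<t_*$ and $\Gamma(t)<t+2\delta/b$, then $R_n(n^{-t})\asymp n^{-\Gamma(t)}$.*

The hypothesis covers $p=2$ and $p=\infty$ with every $\beta\in[0,1]$, and length bias with every $p\ge2$. The lower bound is proved for all $p$ and $\beta$ allowed by (a1)–(a2).

**Corollary 1.** *Under the conditions of Theorem 2, the linear pieces of $\gamma$ on $(0,t_*)$ are, from left to right, the lines $\gamma_k$ with*
$$mk(k-1)\,b<1,$$
*followed by the line $t+2\delta/b$ if $b>0$. The lines $\gamma_k$ and $\gamma_{k+1}$ meet at*
$$t_k=t_*\Big[1-\frac1{(Mk-1)(Mk+M-1)}\Big].$$
*If $b=0$, there are infinitely many pieces, and at $t_*$ the exponent jumps from $1-M^{-2}$ to $1-M^{-1}$.*

### 2.4. A few special cases

The table lists four cases of Theorem 2. The first has the smoothness class and the weights of [12].

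| $p$ | $\beta$ | Largest $t$ with $\gamma(t)=1$ | $\gamma(t)$ from there to $t_*$ |
|---|---|---|---|
| $2$ | $0$ | $\frac{4m-1}{4m+1}$ | $4m-(4m+1)t$ |
| $2$ | $1$ | $\frac{2m-1}{2m+1}$ | $\frac{4m}{2m+1}-t$ |
| $\infty$ | $1$ | $\frac m{m+1}$ | $2-\frac{m+1}{m}t$ |
| $\infty$ | $0$ | $\frac{4m-1}{4m+1}$ | $\Gamma(t)$ |

Consider the last case with $m=1$, so that $\sqrt f$ is Lipschitz. The successive exponents are
$$1,\qquad \tfrac85-t,\qquad \tfrac94-2t,\qquad \tfrac{32}{11}-3t,\quad\dots$$
They change at $t=\frac35,\frac{13}{20},\frac{29}{44},\dots$ As $t$ increases to $2/3$, the exponent decreases to $8/9$. For every $t>2/3$ it equals $2/3$.

## 3. Conclusions and further remarks

For the square root in the setting of [12], the squared error $n^{-1+o(1)}$ remains attainable while the lower bound on $f$ decreases to $n^{-(4m-1)/(4m+1)}$. No estimator attains it for a polynomially smaller bound. Length bias raises this threshold to $n^{-(2m-1)/(2m+1)}$.

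Several questions remain. Outside the range of its last assertion, Theorem 2 gives only the exponent, and it does not cover $t=t_*$. When $2<p<\infty$ and $b<1/(2m)$, we have no matching upper bound for all $t<t_*$. Our estimators use the parameters of the class, and we have not studied adaptation.

## Appendix A. Proofs of the theoretical results in Section 2.3

### A.1. Preliminaries

Put $q=1/a$. By Taylor's formula, $f^a$ is a polynomial of degree less than $m$ plus a function bounded by $U$. Since $\int f=1$, the polynomial is bounded in $L_q$, hence uniformly. Thus $f\lesssim1$ and $\mu\asymp1$ on $\mathcal F(0)$.

**Reduction for the upper bounds.** A *block* is an interval $B_x=(x,2x]$ with $x=2^{-j}$, $j\ge1$. Put $n_x=nx^\beta$, and let $w_0=x^\beta$ on $B_x$.

Use a Poisson$(n/2)$ number of the observations. Keep each with probability a small constant times $w_0(Y_i)/w(Y_i)$, and split those kept at random into a fixed number of groups. The Poisson number exceeds $n$ with exponentially small probability, which is harmless because $c(f)$ is bounded. Averaging over the randomization can only reduce the risk.

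We may therefore work with any fixed number of independent Poisson processes of intensity $nw_0\theta^q$, where $\theta=(sf)^a$ and $s\asymp1$ is an unknown constant. We have $c(f)=s^{-a}\int\varphi\theta$ and $s=\int\theta^q$. If $\Pi$ is one of the processes, then
$$\hat s=n^{-1}\int_{y>n^{-1/2}}w_0^{-1}\,d\Pi$$
has mean squared error $O(r_n)$. After truncating $\hat s$ to the known range of $s$, it suffices to estimate
$$T_x=\int_{B_x}\varphi\theta\qquad\text{for }x\ge n^{-1/2}.$$
The omitted blocks contribute $O(n^{-1/2})$. All sums over blocks are restricted to $x\ge n^{-1/2}$, so that $\sum x/n_x\lesssim r_n$.

In the next three lemmas, $h\le x$ is a power of two, the estimators use only points in $B_x$, and *error* means root mean squared error. The constants do not depend on $x$, $h$, $L$ or $\tau$.

**Lemma 1.** *There is a constant $C_0$ such that, for every integer $L\ge1$, $T_x$ has an estimator with*
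$$|\mathrm{bias}|\lesssim x^{1-1/p}h^m+x(n_xhL)^{-a},\qquad
\mathrm{variance}\lesssim C_0^L\,xh\,(n_xh)^{-2a}+x/n_x .$$

In Lemmas 2 and 3, $a=1/2$, $\tau\in(0,1]$ is a known lower bound for $\theta$, and $\sigma^2=n_xh\tau^2$.

**Lemma 2.** *If $\sigma\ge1$ and $K$ is fixed, $T_x$ has an estimator with error*
$$\lesssim(x/n_x)^{1/2}+x^{1-2/p}h^{2m}/\tau+x\tau\sigma^{-K}.$$

**Lemma 3.** *If $p=\infty$, $h^m\le\tau$ and $\sigma^2\gtrsim n^\epsilon$ for a fixed $\epsilon>0$, then $T_x$ has an estimator with error $\lesssim\rho=\sup_{k\ge1}\rho_k$, where*
$$\rho_k=x\tau\,(\sigma^{2k}x/h)^{-mk/(Mk-1)}.$$

Note that $\rho_1=(x/n_x)^{1/2}$.

**Setting for the lower bounds.** We may assume that $\varphi$ is positive on $[0,x_\varphi]$. Fix a nonzero smooth $\psi_0\ge0$ supported in $(1/2,1)$. For $0\le\kappa\le1/4$, let
$$f_\kappa=\big((2\kappa)^a+A_\kappa\psi_0\big)^q,$$
where $A_\kappa\le1/\|\psi_0\|_q$ makes $f_\kappa$ a density. Set $U_0=1+\|\psi_0^{(m)}\|_\infty/\|\psi_0\|_q$. Choose $n'\asymp n$ with $n'\int wf_\kappa\ge2n$.

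Split a block $B_x\subset[0,x_\varphi]$ into cells $I$ of length $h$. Consider
$$\tilde f=f_\kappa+\sum_I\zeta_Iu_I,\qquad T=\int\varphi\tilde f^a,\qquad Z=\int\tilde f-1 .$$
Here $u_I\ge0$ is supported inside $I$, and $\tilde f^a$ is smooth. The $\zeta_I\ge0$ are i.i.d. under each of two priors, marked $+$ and $-$, which have the same mean. Let $P_\pm$ be the resulting mixture laws of the Poisson process with intensity $n'w\tilde f$.

**Lemma 4.** *Suppose that, as $n\to\infty$:*

1. *$\|(\tilde f^a)^{(m)}\|_{L_p(B_x)}\le1$ with probability at least $0.9$ under each prior;*
2. *$|E_+T-E_-T|\ge d$, $EZ\to0$, and $\mathrm{Var}_\pm T+\mathrm{Var}_\pm Z=o(d^2)$;*
3. *the total variation distance between $P_+$ and $P_-$ is at most $1/2$.*

*Then $R_n(\kappa)\gtrsim d^2$.*

Below, $\psi$ is a fixed nonzero smooth function supported in $(0,1)$ with $0\le\psi\le1$, and $\psi_I$ is its affine copy on $I$.

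### A.2. Proof of Theorem 1

**Upper bound.** Let $h_*\asymp(n\log n)^{-a/(m+a)}$ be a power of two. Estimates on different blocks are independent, so we add their biases and their variances.

For $x\ge h_*$, apply Lemma 1 with $h=h_*$ and $L=\lceil c\log n\rceil$. The biases are $\lesssim(x^{1/2}+x^{1-a\beta})h_*^m$, and they sum to $O(h_*^m)$. The first variance term is $\lesssim C_0^LL^{2a}h_*^{2-2a}h_*^{2m}$. For small $c$, its sum over the $O(\log n)$ blocks is $o(h_*^{2m})$.

For $x<h_*$, take $h=x$ and $L=1$. Since $n_xx\ge nx^2\ge1$, the variance is $\lesssim x/n_x$. The biases sum to at most a multiple of $h_*^m+n^{-a}\sum x^{1-2a}$. The last term is $O(n^{-1/2})$ if $a>1/2$, and $O(n^{-1/2}\log n)=o(h_*^m)$ if $a=1/2$.

The total risk is therefore $O(h_*^{2m}+r_n)$.

**The lower bound $r_n$.** Fix a small $\kappa_0>0$ and a smooth $\chi\ge0$, supported in $[0,x_\varphi]$ and equal to one near zero. Put $v=\chi$ if $\beta<1$, and $v(y)=\chi(y)/(y+n^{-1/(4m+4)})$ if $\beta=1$. Let $\varepsilon^2=c/(n\int wv^2)$ and $Z=\varepsilon\int v$. Then $\varepsilon v\to0$ in $C^m$, and $Z^2\asymp r_n$.

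Both $f_{\kappa_0}$ and $(f_{\kappa_0}+\varepsilon v)/(1+Z)$ lie in $\mathcal F(\kappa_0)$. Their biased densities have squared Hellinger distance $O(c/n)$. Adding $\varepsilon v$ increases the functional by at least a constant times $\kappa_0^{a-1}Z$, while normalizing changes it by at most $\|\varphi\|_\infty Z$. For small $\kappa_0$ and $c$, the two-point method gives
$$R_n(\kappa)\gtrsim r_n\qquad(0\le\kappa\le\kappa_0). \tag{2}$$
This holds for $p=\infty$ as well.

**The other lower bound.** Let $L=\lceil2\log_2n\rceil$ and $r=\lceil p\rceil+1$. Take as nodes $z$ the points $i/(r+1)$, $0\le i\le r$, and $j^2$, $1\le j\le L$. Define
$$\Omega(y)=y\prod_{z\ne0}(1-y/z),\qquad \nu=\sum_z\frac{\delta_z}{\Omega'(z)},$$
where $\delta_z$ is a point mass. By partial fractions, $\int(y-z)^{-1}d\nu(z)=1/\Omega(y)$. Expanding at infinity shows that $\nu$ annihilates polynomials of degree at most $L$.

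We have $\Omega'(0)=1$, and $|\Omega'(z)|\gtrsim1$ at the other nodes below one. Also
$$\prod_{1\le i\le L,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(L-j)!\,(L+j)!}{2\,L!^2}\ge\frac12,$$
so $|\Omega'(j^2)|\gtrsim j^{2r}$. Hence $\int(1+z^p)\,d|\nu|\asymp1$.

The formula $z^a=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{z}{y+z}\,y^{a-1}dy$ gives
$$\Big|\int z^a\,d\nu\Big|=\frac{\sin\pi a}\pi\int_0^\infty\frac{y^{a-1}\,dy}{\prod_{z\ne0}(1+y/z)}\gtrsim1,$$
because $\sum_{z\ne0}1/z$ is bounded. As priors we take the normalized positive and negative parts of $\nu$.

Let $\kappa=0$, let $x$ be fixed, and take $h=h_*$. Put $u_I=(\varepsilon\psi_I)^q$, where $\varepsilon=ch^m$. For small $c$, condition 1 of Lemma 4 follows from Markov's inequality. Condition 2 holds with $d\asymp\varepsilon$, since $EZ\lesssim\varepsilon^q$ and both variances are $O(\varepsilon^2h)$.

The count in a cell is sufficient for $\zeta_I$. It is Poisson with mean $\lambda\zeta_I$, where $\lambda\lesssim c^q/L$. Expand the Poisson probabilities in powers of $\zeta_I\le L^2$ and use the matched moments. The two mixtures for one cell then differ in total variation by at most
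$$\sum_{i>L}\frac{(2\lambda L^2)^i}{i!}\le2^{-L},$$
provided $c$ is small. There are at most $n$ cells, so condition 3 holds. Thus $R_n(0)\gtrsim h_*^{2m}$. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

**Upper bound.** For $t>t_*$, use Theorem 1 with $p=2$.

Let $t<t_*$, and let $\tau\asymp n^{-t/2}$ be the known lower bound for $\theta$. Then $n\tau^{2+1/m}\asymp n^\delta$. Fix a small $\epsilon\in(0,\delta)$. Put $x_1=n^{-(\delta-\epsilon)/b}$, with $x_1=0$ if $b=0$. We add the errors over blocks.

On any block, Lemma 1 with $L=1$ and $h\asymp\min\{x,(x^{2/p}/n_x)^{1/M}\}$ gives the error
$$\lesssim x\tau\,(n^\delta x^b)^{-m/M}+(x/n_x)^{1/2}. \tag{3}$$
We use (3) on two kinds of blocks.

- If $x<x_1$, the first terms of (3) sum to $O(\tau x_1)$, because $bm/M\le1/2$.
- If $x\ge x_1$ and $n_xx\tau^2<n^\epsilon$, call the block *short*. Then (3) is $\lesssim n^{\epsilon/2}(x/n_x)^{1/2}$.

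Call the remaining blocks *regular*.

*Case $b\ge1/(2m)$.* On a regular block, apply Lemma 2 with $\sigma^2\asymp n^\epsilon$ and $K$ large. Its middle term is of order $x\tau(n^{\delta-\epsilon}x^b)^{-2m}$. This is nonincreasing in $x$, so it is $\lesssim\tau x_1$. The total error is
$$\lesssim(n^{(\epsilon-1)/2}+\tau x_1)\log n .$$
Since $\epsilon$ is arbitrary, the upper bound follows.

*Case $p=\infty$ and $b=\beta<1/(2m)$.* Short blocks satisfy $x^{1+\beta}\lesssim n^{\epsilon+t-1}$. For small $\epsilon$, their errors therefore sum to $O(n^{-1/2})$.

On a regular block, apply Lemma 3 with the largest power of two $h\le\min(x,\tau^{1/m})$. Then $\sigma^2\gtrsim n^\epsilon$. Only boundedly many $k$ matter, since $\rho_k\le\sigma^{-2k/3}$ and $\rho_1\ge1/n$.

If $x\le\tau^{1/m}$, then $h=x$. The inequality $2mk^2\ge Mk-1$ gives $\rho=\rho_1$, and these errors sum to $O(n^{-1/2})$.

If $x>\tau^{1/m}$, then
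$$\rho_k\asymp n^{-\gamma_k(t)/2}x^{e_k},\qquad e_k=1-\frac{mk(1+\beta k)}{Mk-1}.$$
When $e_k>0$, the sum over blocks is $O(n^{-\gamma_k(t)/2})$. When $e_k\le0$, each term is bounded by the value of this expression at $x=\max(x_1,\tau^{1/m})$. If this maximum is $x_1$, the value is $\lesssim\tau x_1$. Otherwise it is $\lesssim n^{-1/2}\tau^{(1-\beta)/(2m)}$, as in the case $h=x$.

Altogether the error is
$$\lesssim n^{-\Gamma(t)/2}+\tau x_1\log n .$$
This proves the upper bound on the exponent scale. If $\Gamma(t)<t+2\delta/b$, the second term is negligible for small $\epsilon$, which gives the upper bound in the last assertion.

**Lower bound.** Let $\kappa=n^{-t}$ and $\tau=\sqrt\kappa$. Fix $k\ge2$, let $0<\upsilon\le1$, and put $u_I=2\kappa\psi_I$.

With probability $1/2$, set $\zeta_I=0$. Otherwise set $\zeta_I=\upsilon j/k$, where $j$ is binomial$(k,1/2)$, conditioned to be even under one prior and odd under the other. The difference $E_+-E_-$ is then a multiple of a $k$-th finite difference. In particular, the moments of order less than $k$ agree.

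On $I$ we have $\tilde f^{1/2}=\tau\sqrt{2(1+\zeta_I\psi_I)}$. Its $k$-th derivative in $\zeta_I$ has a fixed sign and is of order $\tau\psi_I^k$. Consequently
$$|E_+T-E_-T|\asymp x\tau\upsilon^k,\qquad
\mathrm{Var}_\pm T+\mathrm{Var}_\pm Z\lesssim xh\tau^2\upsilon^2,\qquad
\|(\tilde f^{1/2})^{(m)}\|_{L_p(B_x)}\lesssim\frac{\tau\upsilon x^{1/p}}{h^m}. \tag{4}$$
Also $Z\le2\kappa\to0$.

On one cell, let $\mathcal L_\zeta$ be the likelihood ratio with respect to $\zeta_I=0$. Then $E_0\mathcal L_\zeta\mathcal L_{\zeta'}=e^{\lambda\zeta\zeta'}$, where $\lambda=2n'\kappa\int w\psi_I^2\asymp n_xh\tau^2$. The mixed likelihood ratios satisfy $\mathcal L_\pm\ge1/2$ and
$$E_0(\mathcal L_+-\mathcal L_-)^2\le\sum_{i\ge k}\frac{(\lambda\upsilon^2)^i}{i!}.$$
Squared Hellinger distance is subadditive over cells. Hence, when $n_xh\tau^2\upsilon^2\le1$, the squared total variation distance between $P_+$ and $P_-$ is
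$$\lesssim(x/h)\,(n_xh\tau^2\upsilon^2)^k. \tag{5}$$

We apply Lemma 4 with three choices of the parameters, in which $c$ is a small constant.

*(i) The lines $\gamma_k$.* Suppose $t<t_*$ and $\gamma_k(t)\le1$. Take $x$ fixed, $h\asymp n^{-k/(Mk-1)}$ and $\upsilon=ch^m/\tau\le1$. Then $nh^M\asymp h^{1/k}$, so (5) is $O(c^{2k})$ and the variances in (4) are $o(1/n)$. We obtain $R_n(\kappa)\gtrsim n^{-\gamma_k(t)}$. Together with (2), this gives $R_n(\kappa)\gtrsim n^{-\Gamma(t)}$.

*(ii) The line $t+2\delta/b$.* Suppose $t<t_*$ and $b>0$. By (2), we may assume that $t+2(\delta+\epsilon)/b<1$ for small $\epsilon>0$. Take
$$x\asymp n^{-(\delta+\epsilon)/b},\qquad h\asymp(\tau x^{1/p})^{1/m},\qquad\upsilon=c .$$
Then $n_xh\tau^2\asymp n^{-\epsilon}$, so (5) tends to zero for a large fixed $k$. Moreover $x/h\gtrsim nx^2\tau^2\to\infty$, which gives the variance condition. Thus $R_n(\kappa)\gtrsim x^2\tau^2\asymp n^{-t-2(\delta+\epsilon)/b}$.

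*(iii) Beyond $t_*$.* Suppose $t>t_*$. Take $x$ fixed, $h\asymp\tau^{1/m}$, $\upsilon=c$ and $k$ large. Now $nh\tau^2\asymp n^\delta$ with $\delta<0$, so $R_n(n^{-t})\gtrsim n^{-t}$. Since the classes increase with $t$, we get $R_n(n^{-t})\gtrsim n^{-t'}$ for every $t'\in(t_*,t]$. ∎

**Proof of Corollary 1.** We have
$$\gamma_k(t)=t+kt_*\Big(\delta+\frac1{Mk-1}\Big),\qquad\gamma_{k+1}(t)-\gamma_k(t)=t_k-t .$$
Thus $\Gamma=\gamma_k$ on $[t_{k-1},t_k]$, where we set $t_0=0$.

The ratio $(\Gamma(t)-t)/\delta$ is strictly increasing in $t$. It equals $1<2/b$ at $t=0$, and $2mk(k+1)$ at $t_k$ for $k\ge1$. Comparing it with $2/b$ gives the list of pieces. Finally, $\Gamma(t)\to t_*(1+1/M)=1-M^{-2}$ as $t\uparrow t_*$. ∎

### A.4. Proofs of the lemmas

We need two auxiliary results. Let $\mathcal P$ be the space of polynomials of degree less than $m$ on $[0,1]$, with the supremum norm. Divide $[0,1]$ into closed intervals $J_1,\dots,J_{3m}$ of equal length. For $u\ge0$, put $\Lambda(u)=(\int_{J_i}u^q)_{i\le 3m}$.

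**Lemma 5.** *There is a map $\Phi:\mathbb R^{3m}\to\mathcal P$, positively homogeneous of degree $a$ and smooth away from zero, such that*
$$\|\Phi(\xi)-\Phi(\xi')\|\lesssim\max_i|\xi_i^a-\xi_i'^{\,a}|\quad(\xi,\xi'\ge0),\qquad
\|\Phi(\Lambda(u))-u\|_\infty\lesssim\|u^{(m)}\|_2\quad(0\le u\in W_2^m).$$

*Proof.* Let $\mathcal K$ be the compact set of nonnegative $P\in\mathcal P$ for which $\Lambda(P)$ has Euclidean norm one. If $\Lambda(P)=\Lambda(\tilde P)$, then $P-\tilde P$ has a zero inside every $J_i$, so $P=\tilde P$. Hence $\Lambda$ is a homeomorphism of $\mathcal K$ onto its image.

Fix $P_0\in\mathcal K$. It is strictly positive on at least $m$ of the $J_i$. The corresponding $m$ coordinates of $\Lambda$ are smooth near $P_0$ in $\mathcal P$, with differential $V\mapsto(q\int_{J_i}P_0^{q-1}V)_i$. A polynomial in the kernel has $m$ zeros, so the differential is invertible.

The inverse function theorem now gives a smooth map, defined on a neighbourhood of $\Lambda(P_0)$ in $\mathbb R^{3m}$, that agrees with $\Lambda^{-1}$ at the points of $\Lambda(\mathcal K)$ in that neighbourhood. Glue finitely many such maps by a partition of unity. Restrict the result to the unit sphere and extend it by homogeneity. This gives $\Phi$ with $\Phi(\Lambda(P))=P$ for all nonnegative $P\in\mathcal P$.

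Since $q>1$, the map $v\mapsto\Phi(|v_1|^q,\dots,|v_{3m}|^q)$ is $C^1$ away from zero. It is homogeneous of degree one, hence Lipschitz. This is the first bound.

As $\Lambda_i(u)^a=\|u\|_{L_q(J_i)}$, it follows that $\Phi\circ\Lambda$ is Lipschitz in the supremum norm. Finally, the Taylor polynomial of $u$, increased by $\|u^{(m)}\|_2$, is nonnegative and lies within $2\|u^{(m)}\|_2$ of $u$. This gives the second bound. ∎

Split $B_x$ into cells $I$ of length $h$, each identified affinely with $[0,1]$. The counts in the $3m$ parts of $I$ form a Poisson vector with mean $\lambda_I=n_xh\,\Lambda(\theta|_I)$. Define $\bar\theta=(n_xh)^{-a}\Phi(\lambda_I)$ on $I$. By Lemma 5,
$$\|\bar\theta-\theta\|_{L_\infty(I)}\lesssim h^{m-1/2}\|\theta^{(m)}\|_{L_2(I)},\qquad
\|\bar\theta-\theta\|_{L_2(B_x)}\lesssim x^{1/2-1/p}h^m. \tag{6}$$

From now on, $|\cdot|$ denotes the $\ell_1$ norm of a vector. Let $N_0,N_1,\dots$ be independent Poisson vectors with mean $\lambda$, and put $\xi_0=N_0+(1,0,\dots,0)$. Following the Taylor correction in [7], define
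$$S_KF=\sum_{k<K}\frac1{k!}\nabla^kF(\xi_0)[N_1-\xi_0,\dots,N_k-\xi_0].$$
Write $\omega(\xi)=1+|\xi-\lambda|^2/|\lambda|$.

**Lemma 6.** *Let $|\lambda|\ge1$ and $\sigma\ge1$. Suppose that*
$$\|\nabla^kF(\xi)\|\le A\,(\sigma|\lambda|^{1/2})^{-k}\,\omega(\xi)^{K+3}\qquad(1\le k\le K,\ \xi\ge0,\ |\xi|\ge1).$$
*Then $S_KF$ estimates $F(\lambda)$ with bias $O(A\sigma^{-K})$ and error $O(A/\sigma)$.*

*Proof.* Given $N_0$, the mean of $S_KF$ is the Taylor polynomial of $F$ at $\xi_0$, evaluated at $\lambda$. On the segment between these points, $|\xi|\ge1$ and $\omega(\xi)\le\omega(\xi_0)$. All moments of $|N_k-\lambda|/|\lambda|^{1/2}$ are bounded, so Taylor's remainder gives the bias. The same moment bounds, applied to $F(\xi_0)-F(\lambda)$ and to each further term, give the error. ∎

For $|\xi|,|\lambda|\ge1$ we have $|\lambda|/|\xi|\le4\omega(\xi)$. Homogeneity therefore gives
$$\|\nabla^k\Phi(\xi)\|\lesssim|\lambda|^{a-k}\omega(\xi)^k\qquad(k\ge1). \tag{7}$$

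**Proof of Lemma 1.** It suffices to construct a statistic $S$ such that, for all $\lambda\ge0$,
$$\|ES-\Phi(\lambda)\|\lesssim L^{-a},\qquad E\|S-\Phi(\lambda)\|^2\lesssim C_0^L+|\lambda|^{2a-1}. \tag{8}$$
Indeed, we then use $(n_xh)^{-a}S$ on each cell and integrate against $\varphi$. The lemma follows from (6), the independence of the cells and $|\lambda_I|\lesssim n_xh$.

*Large counts.* Apply Lemma 6 and (7) with $\sigma=|\lambda|^{1/2}$. For $|\lambda|\ge1$, the statistic $S_4\Phi$ has bias $O(|\lambda|^{a-2})$ and mean squared error $O(|\lambda|^{2a-1})$. For $|\lambda|<1$, its mean squared error is bounded.

*Small counts.* The function $\Psi(u)=\Phi(u_1^2,\dots,u_{3m}^2)$ is homogeneous of degree $2a<2$ and smooth away from zero. Hence
$$\|\Psi(u+v)-2\Psi(u)+\Psi(u-v)\|\lesssim|v|^{2a}.$$
This follows from homogeneity if $|u|\le2|v|$, and from the bound on the Hessian otherwise.

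We use the multivariate Jackson theorem [17, Section 5.3]: a continuous function on a cube with this bound on its second differences lies within $O(L^{-2a})$ of a polynomial of degree at most $2L$ in each variable. Apply it on $[-1,1]^{3m}$ and symmetrize in each coordinate. We obtain a $\mathcal P$-valued polynomial $P$, of degree at most $L$ in each variable, within $O(L^{-2a})$ of $\Phi$ on $[0,1]^{3m}$. By Bernstein's growth inequality and Cauchy's formula, the norms of its coefficients sum to at most $C_1^L$.

Put $\Delta=A_0L$ for a large constant $A_0$. Then $\Delta^aP(\lambda/\Delta)$ is within $O(L^{-a})$ of $\Phi(\lambda)$ for $|\lambda|\le\Delta$. Let $S'$ be its unbiased estimator, obtained by replacing powers of $\lambda_i$ by falling factorials of the counts. The falling factorial of order $k$ has second moment at most $(\lambda_i+k)^{2k}$. Thus
$$(E\|S'\|^2)^{1/2}\le\Delta^aC_1^L(1+|\lambda|/\Delta)^{3mL}\le\Delta^aC_1^Le^{3m|\lambda|/A_0}. \tag{9}$$

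*Selection.* With an independent count vector $N$, set $S=S'$ if $|N|\le\Delta/2$, and $S=S_4\Phi$ otherwise.

- If $|\lambda|<\Delta/4$, the second choice has probability at most $e^{-\Delta/12}$.
- If $\Delta/4\le|\lambda|\le\Delta$, both choices have bias $O(L^{-a})$, since $a-2\le-a$.
- If $|\lambda|>\Delta$, the first choice has probability at most $e^{-|\lambda|/8}$. For large $A_0$, (9) shows that its contributions to the bias and to the mean squared error are $O(e^{-|\lambda|/16})$.

Together with (9), these bounds prove (8). ∎

**Proof of Lemma 2.** Fix a smooth $\chi\ge1/2$ on $\mathbb R$ that is constant on $(-\infty,0]$ and satisfies $\chi(v)=v$ for $v\ge1$. For a point $y\in I$, set
$$F(\xi)=(n_xh)^{-1/2}\Phi(\xi)(y),\qquad G=\tau\chi(F/\tau),\qquad\theta_*(y)=G(\lambda_I).$$
Then $\theta_*\ge\tau/2$. Since $\theta\ge\tau$, we also have $|\theta_*-\theta|\lesssim|\bar\theta-\theta|$.

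Write $\lambda=\lambda_I$ and note that $|\lambda|\ge\sigma^2$. By (7) and the chain rule,
$$\|\nabla^kG\|\lesssim\tau(\sigma|\lambda|^{1/2})^{-k}\omega^k .$$
In particular, $|G(\xi)-G(\lambda)|\lesssim\tau\omega^{3/2}$, and so $G(\lambda)\lesssim G(\xi)\omega^{3/2}$. A second use of the chain rule gives
$$\|\nabla^k(1/G)\|\lesssim\tau\theta_*^{-2}(\sigma|\lambda|^{1/2})^{-k}\omega^{k+3}.$$
Lemma 6 therefore applies to $G$ with $A\asymp\tau$, and to $1/G$ with $A\asymp\tau/\theta_*^2$.

With a further independent process $\Pi$, define
$$\hat T_x=\frac12\int_{B_x}\varphi\,S_KG+\frac1{2n_x}\int_{B_x}\varphi\,S_K(1/G)\,d\Pi .$$
Put $e_I=\tau^{-2}\int_I(\theta_*-\theta)^2$ and $e=\sum_Ie_I$. Then $\int_I(1+\theta^2/\theta_*^2)\lesssim h+e_I$. The identity
$$\frac12\Big(\theta_*+\frac{\theta^2}{\theta_*}\Big)-\theta=\frac{(\theta_*-\theta)^2}{2\theta_*}$$
shows that the bias is $\lesssim\tau e+x\tau\sigma^{-K}$.

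Now condition on all the processes except $\Pi$. The variance of the conditional mean is
$$\lesssim\sum_I(\tau/\sigma)^2(h+e_I)^2\lesssim x/n_x+\tau^2e^2 .$$
The expected conditional variance is $\lesssim(x+e)/n_x$. It obeys the same bound, because $e/n_x\le\tau^2e^2+(n_x\tau)^{-2}$ and $(n_x\tau)^{-2}\le h/n_x$. Finally, $\tau e\lesssim x^{1-2/p}h^{2m}/\tau$ by (6). ∎

**Proof of Lemma 3.** All functions are considered on $B_x$. Let $h_i=2^{-i}h$, and let $Q_i$ be the orthogonal projection onto piecewise polynomials of degree less than $m$ on cells of length $h_i$. Its kernel is bounded by a constant times
$$E_i(y,y')=h_i^{-1}\mathbf 1\{y\text{ and }y'\text{ lie in the same cell of length }h_i\}.$$
Put $i_0=\lceil\epsilon(2M)^{-1}\log_2n\rceil$ and $\eta=2^{-mi_0}$. Let $K\ge0$ be the least integer with $x\tau2^{-mK}\le\rho$. Since $\rho_1\le\rho\le x\tau$, we have $K\le\log_2n$ and $x\tau2^{-mK}\asymp\rho$.

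*Step 1: a pilot.* On cells of length $h_{i_0}$, put $\hat\theta=(n_xh_{i_0})^{-1/2}\Phi(N_I)$, where $N_I$ is the count vector. We have $(n_xh_{i_0})^{-1/2}\lesssim\tau\eta n^{-\epsilon/4}$. For a Poisson variable $N$ with mean $\lambda$, all moments of $\sqrt N-\sqrt\lambda$ are bounded uniformly in $\lambda$. Lemma 5, (6) and a union bound therefore give
$$\|\hat\theta-\theta\|_\infty\lesssim\tau\eta$$
with probability $1-O(n^{-2})$.

We output zero if $\inf\hat\theta<\tau/2$, and we truncate the final estimate at a constant times $x$. The exceptional event is then negligible. Condition on a pilot satisfying the bound above, and define
$$z=\frac{\theta-\hat\theta}{\tau},\qquad\alpha=\frac{\tau}{2\hat\theta}\le1,\qquad
u=\frac{\theta^2-\hat\theta^2}{2\tau\hat\theta}=z+\alpha z^2 .$$
Then $\|z\|_\infty+\|u\|_\infty\lesssim\eta$. For $i\ge i_0$ we have $Q_i\hat\theta=\hat\theta$, so $\|z-Q_iz\|_\infty\lesssim2^{-mi}$.

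The function $u$ is affine in the intensity. Each further process $\Pi_r$ gives a signed measure
$$\frac{n_x^{-1}\Pi_r(dy)-\hat\theta^2dy}{2\tau\hat\theta}=u\,dy+\xi_r(dy), \tag{10}$$
where $\xi_r$ is centred, with variance density at most $1/(n_x\tau^2)$.

*Step 2: the recursion.* Let $k_*=2^{\lceil4M/\epsilon\rceil}$, and define
$$\mathcal G=\{jK/k:\ 0\le j\le k,\ 1\le k\le k_*\},\qquad
\ell(r)=2\log_2\big(1+\mathrm{dist}(r,\mathcal G)\big).$$
Then $\sum_r2^{-\ell(r)}\lesssim1$. For large $n$, also $\ell\le i_0/2$ on $[0,K]$.

Set $z_i=0$ for $i<i_0$, and write $d_i=z_i-z_{i-1}$. For $i_0\le i\le K$, define
$$z_i=Q_i\Big[u-\alpha\sum_{\substack{i_0\le r,s\le K\\ r+s\le i+\ell(r)}}d_rd_s\Big]. \tag{11}$$
The indices in this sum are at most $i'=\lfloor i-i_0/2\rfloor$, so the recursion is well defined. We claim that
$$\|z-z_i\|_\infty\lesssim2^{-mi}\qquad(0\le i\le K). \tag{12}$$

This is clear for $i<i_0$. Suppose it holds up to $i'$. Then $\|d_r\|_\infty\lesssim2^{-mr}$ for $r\le i'$, and
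$$\|z^2-z_{i'}^2\|_\infty\lesssim2^{-m(i_0+i')}\lesssim2^{-mi}.$$
The sum in (11) differs from $z_{i'}^2$ by at most a constant times
$$\sum_r\ \sum_{s>i+\ell(r)-r}2^{-m(r+s)}\lesssim2^{-mi}\sum_r2^{-\ell(r)}\lesssim2^{-mi}.$$
Hence $\|z_i-Q_iz\|_\infty\lesssim2^{-mi}$, which gives (12) for $i$. The induction advances by at least $i_0/2$ levels at a time. It therefore has boundedly many stages, and the constants stay bounded.

*Step 3: the estimator.* Expanding (11) writes $z_K$ as a linear combination, with bounded coefficients, of terms indexed by labelled binary trees. A leaf labelled $i$ stands for $Q_iu$. An internal node labelled $i$ stands for $Q_i$ applied to $\alpha$ times the product of its two subtrees. The root has label $K$. The labels $j,j'$ of the children of a node labelled $i$ satisfy
$$i_0\le j,j'\le i-i_0/2,\qquad j+j'\le i+\ell(j)+2. \tag{13}$$
Thus each tree has at most $k_*$ leaves, and there are $(\log n)^{O(1)}$ trees.

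A tree with leaf labels $i_1,\dots,i_l$ represents a function
$$\int W(y;y_1,\dots,y_l)\prod_ru(y_r)\,dy_r,\qquad |W|\lesssim\prod_rE_{i_r}(y,y_r),$$
where $W$ depends only on the pilot. The bound on $W$ follows by induction. Indeed, labels decrease towards the leaves, so the dominating product is constant in $y$ on each cell over which $Q_i$ integrates.

Replace $u(y_r)\,dy_r$ by the $r$-th measure in (10). This gives an unbiased estimator $\hat z_K$ of $z_K$. Put
$$\hat T_x=\int\varphi\,(\hat\theta+\tau\hat z_K).$$
By (12), its bias is $\lesssim x\tau2^{-mK}\le\rho$.

*Step 4: the variance.* Expand each tree according to (10), and consider a term in which $k\ge1$ leaves carry the noise $\xi_r$. Let $i_1,\dots,i_k$ be their labels. We have
$$\iint\prod_{r\le k}E_{i_r}(y,y')\,dy\,dy'=x\,\min_rh_{i_r}\prod_rh_{i_r}^{-1}.$$
The second moment of this term's contribution to $\hat T_x$ is therefore at most a constant times
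$$\tau^2xh\,\sigma^{-2k}\,2^{\sum i_r-\max i_r}\lesssim\rho^2\,2^{-\Xi},\qquad
\Xi=\Big(1-\frac1k\Big)K-\sum_ri_r+\max_ri_r. \tag{14}$$
Here we used $h/(x\sigma^{2k})=(\rho_k/(x\tau))^{(Mk-1)/(mk)}\lesssim2^{-(M-1/k)K}$. We now add the $L_2$ norms of these terms.

If some leaf carries no noise, the norm gains a factor $\|u\|_\infty\lesssim\eta$. By (13), $\sum i_r\le K+O(\log\log n)$, so $\Xi\ge-O(\log\log n)$. All such terms together contribute $\rho\eta(\log n)^{O(1)}=o(\rho)$. The tree consisting of a single leaf has $\Xi=0$ and contributes $O(\rho)$.

There remain the trees with $k\ge2$ leaves, all carrying noise. For a node $v$ with label $i_v$ whose subtree has $k_v$ leaves, put $e_v=i_v-k_vK/k$. Let $D=\max_v|e_v|$ and $\vartheta=\log(2+D)$.

The root has $e_v=0$. Since $k_vK/k\in\mathcal G$, (13) gives $e_{v'}+e_{v''}\le e_v+O(\vartheta)$ for the children $v',v''$ of $v$. Summing these inequalities inside and outside the subtree of $v$ yields
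$$\sum_{\text{leaves }r\text{ in the subtree}}e_r-O(\vartheta)\ \le\ e_v\ \le\ -\sum_{\text{other leaves }r}e_r+O(\vartheta).$$
Hence $D\le k\max_r|e_r|+O(\vartheta)$, and the mean $\bar e$ over the leaves satisfies $\bar e\le O(\vartheta)$. It follows that
$$\Xi=(\max_re_r-\bar e)-(k-1)\bar e\ \ge\ \frac1k\max_r|e_r-\bar e|+|\bar e|-O(\vartheta)\ \ge\ \frac D{k^2}-O(\vartheta).$$

The number of trees with $D\le d$ is $O((1+d)^{2k_*})$. Therefore $\sum2^{-\Xi/2}\lesssim1$, and by (14) these terms also contribute $O(\rho)$. ∎

**Proof of Lemma 4.** Under either prior, with probability at least $0.9-o(1)$, the density $f=\tilde f/(1+Z)$ belongs to $\mathcal F(\kappa)$ and
$$c(f)=\frac{T}{(1+Z)^a}=\frac{E_\pm T}{(1+EZ)^a}+o(d).$$
The Poisson process has at least $n$ points with probability $1-o(1)$. A random selection of $n$ of them is a sample from (1).

Given an estimator with maximal risk $R$, choose the prior whose centre $E_\pm T/(1+EZ)^a$ is nearer to the estimate. Each error probability of this test is at most $0.1+o(1)+O(R/d^2)$. By condition 3, their sum is at least $1/2$. Hence $R\gtrsim d^2$. ∎
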